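# Lifelong Bandit Optimization: No Beta-Min and the Optimal Price of an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that solves many related bandit problems should profit from their common structure, even when that structure is too faint to identify. We consider $m$ kernelized bandit tasks of length $n$ whose shared kernel is an unknown sparse sum of $p$ base kernels. Schur et al. (2023) bound the regret in excess of a kernel-aware oracle by $\tilde O(m^{3/4}\sqrt n)$, under a beta-min condition that makes every active kernel visible from the first task on. We remove this condition and allow adversarially chosen tasks. Our algorithm, SpLiBO, wraps any base algorithm with a high-probability $\tilde O(\sqrt n)$ guarantee. For Gaussian noise and a true kernel of fixed dimension, it exceeds the oracle's regret *on the same tasks* by $\tilde O((mn)^{2/3}\log^{1/3}p)$. A lower bound shows that in high dimension this rate is optimal jointly in $m$, $n$ and $\log p$. If beta-min does hold and the sparsity is known, the excess becomes polylogarithmic in $m$ and $n$.

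## 1 Introduction

Experience with one optimization problem should make the next one cheaper. In Bayesian optimization (BO), much of this experience can be stored in the kernel. Schur et al. (2023) formalize the idea with a sequence of bandit tasks that share a sparse kernel. Their algorithm LiBO recovers the kernel from forced exploration and hands it to an arbitrary base algorithm. Their main result, Theorem 4.1, bounds the excess over the oracle regret by
$$O\big(Bm^{3/4}\sqrt n+B(mn)^{1/3}\log^{3/4}(mp/\delta)\big).$$
It assumes a known lower bound on the strength of each active kernel in every prefix of the task sequence. This *beta-min* condition excludes features that are weak and features that first matter in a later task.

Without the condition, two obstacles arise. The kernel may never become identifiable, so an analysis cannot wait for exact recovery. In addition, a black-box algorithm may behave very differently under two kernels that fit the data equally well. To match the oracle, the agent must judge kernels by the reward they lead to, and there are too many to try.

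We replace recovery by pairwise comparisons. A comparison only has to be accurate when one of the two kernels is the true one (Lemma 3.1). We also show that one non-adaptive experiment within a single task can compare the base algorithm's performance under a given kernel with its performance under all others (Proposition 3.3). The resulting *Self-Play Lifelong Bandit Optimizer* (SpLiBO) has excess regret $\tilde O((mn)^{2/3}\log^{1/3}p)$ on every task sequence (Theorem 4.1, Corollary 4.2). No method improves on this rate in general (Theorem 5.1). Under beta-min, a warm start removes the polynomial growth in $m$ altogether (Proposition 4.4).

## 2 Problem Statement

Let $\mathcal X$ be compact. The base kernels $k_1,\dots,k_p$ have continuous feature maps $\phi_j:\mathcal X\to\mathbb R^{d_j}$ with $\|\phi_j(x)\|\le1$. For $J\subseteq[p]$, let $\phi_J$ be the concatenated feature map of $k_J=\sum_{j\in J}k_j$. The true support $J^\star$ belongs to a known family $\mathcal J$ of $N$ sets, each of total dimension at most $d$. If $\mathcal J$ consists of sets of size at most $k$, then $\log N\le k\log(p+1)$.

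Task $s\le m$ has reward $f_s=\phi_{J^\star}^\top\beta_s$ with $\|\beta_s\|\le B$. An adversary may choose $\beta_s$ after seeing all earlier tasks. At step $i\le n$ the agent plays $x_{s,i}$ and observes $y_{s,i}=f_s(x_{s,i})+\varepsilon_{s,i}$. The noise is i.i.d. standard Gaussian unless stated otherwise. The lifelong regret is
$$R(m,n)=\sum_{s=1}^m\sum_{i=1}^n\big(\max f_s-f_s(x_{s,i})\big).$$

Write $\pi_J$ for the base algorithm equipped with $k_J$, and $r_J(f)$ for its expected $n$-step regret on $f$. Our benchmark is
$$R^\star(m,n)=\sum_{s=1}^m r_{J^\star}(f_s).$$
This is the oracle's regret on the tasks that actually occur. It is at most $m$ times the oracle's worst-case expected regret.

**Assumption 2.1 (Explorability).** There are a known distribution $\nu$ on $\mathcal X$ and a known $\kappa\in(0,1]$ such that $\mathbb E_\nu[\phi_S\phi_S^\top]\succeq\kappa^2\,\mathrm{Id}$ whenever $S$ is a union of two members of $\mathcal J$.

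If the members of $\mathcal J$ have size at most $|J^\star|$, this follows from the compatibility assumption of Schur et al., with $\kappa=c_\kappa/2$. To see this, take $\nu$ uniform on their first design and apply compatibility to the $|J^\star|$ largest blocks of a vector supported on $S$.

Let $mn\ge3$ and $\delta\in(0,1)$, and set
$$L=12\log(mn),\qquad \tau=\lceil16dL/\kappa^2\rceil,\qquad \ell=\max\{\tau,\lceil B\sqrt d\rceil\},\qquad \Lambda=\log(4N/\delta^2).$$
The notation $\tilde O$ treats $d,B,\kappa$ as fixed and hides powers of $\log(mn)$. It never hides $\log p$.

We summarize the base algorithm by a known number $\bar R\in[\sqrt n,2\ell n]$ with the following property. For every $J\in\mathcal J$ and $\|\beta\|\le B$, the regret of $\pi_J$ on $\phi_J^\top\beta$ exceeds $\bar R$ with probability at most $\delta_0=e^{-10d\tau}$. For fixed $d$ and $\kappa$, this level is polynomially small in $mn$. The choice $\bar R=2\ell n$ is valid for every algorithm.

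## 3 Meta-Learning Kernels

The meta-agent keeps a weight on each $J\in\mathcal J$, initially $1$. In round $s$ it draws $J_s$ with probability proportional to the weights. It then incurs a loss $X_s$, computes scores $Z_s(J)\in[-\frac1{16},\frac1{16}]$, and updates
$$w_{s+1}(J)=w_s(J)\,(1+Z_s(J)).$$
The score measures the advantage of $J$ over the drawn set. Let $\mathbb E_s^{J'}$ denote expectation given the past, the current reward function and $J_s=J'$. Put $\psi(z)=z-8z^2$.

**Lemma 3.1 (Self-play).** *Let $\eta,\gamma>0$ and $|\eta X_s|\le1$. Suppose that for all $s\le\bar m$ and $J,J'\in\mathcal J$,*
$$\mathbb E_s^{J'}Z_s(J)=-\mathbb E_s^{J}Z_s(J'),\tag{1}$$
$$\mathbb E_s^{J'}[\eta X_s+2\eta^2X_s^2]\le\mathbb E_s^{J'}\psi(Z_s(J^\star))+\eta\gamma.\tag{2}$$
*Then $\sum_{s\le\bar m}X_s\le\bar m\gamma+\Lambda/\eta$ with probability at least $1-\delta$.*

A comparison between two wrong kernels only has to be antisymmetric. We can therefore compare $J$ and $J'$ inside the small model $S=J\cup J'$, which is well specified whenever $J=J^\star$. For the current reward $f=\phi_{J^\star}^\top\beta$ and the drawn set $J'$, define the *missing signal*
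$$\Delta=\|\beta_{J^\star\setminus J'}\|.$$
We use one score for large $\Delta$ and another for small $\Delta$.

**Screening.** Given an integer $b\ge\tau$ and $q\le b^{-1/2}$, draw $T\in\{0,\dots,b\}$ with $\mathbb P(T\ge t)=q\sqrt{b/t}$ for $1\le t\le b$. Play $T$ independent draws from $\nu$. If $T<\tau$, all scores are zero. Otherwise let $\hat\beta$ be the minimum-norm least-squares estimate in the model $J\cup J'$, and set
$$Z(J)=\tfrac1{16}\Big(\mathbf 1\{\|\hat\beta_{J\setminus J'}\|>\sqrt{\tau/T}\}-\mathbf 1\{\|\hat\beta_{J'\setminus J}\|>\sqrt{\tau/T}\}\Big).$$

**Proposition 3.2 (Screening).** *Let $n\ge\ell^5$. Screening satisfies (1), has $\mathbb ET\le2qb$, and gives*
$$\mathbb E^{J'}\psi(Z(J^\star))\ge\ell^{-3}q\sqrt b\,\Delta\,\mathbf 1\{\Delta>3\sqrt{\tau/b}\}-(mn)^{-10}.$$

**Audits.** Below the detection threshold, we compare the two runs of the base algorithm directly. Let $M=\ell^{21d^2}\bar R$.

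**Proposition 3.3 (Audit).** *Let $n\ge\ell^5$ and $M\le mn$. For every $J'$ there is a randomized non-adaptive design of length $n$ that yields statistics $D(J,J')\in[-M,M]$, $J\in\mathcal J$, with two properties.*

1. *For all $J,J'$, we have $\mathbb E^{J'}D(J,J')=-\mathbb E^JD(J',J)$.*
2. *If $\Delta\le3\sqrt{\tau/n}$, then $\mathbb E^{J'}D(J^\star,J')\ge r_{J'}(f)-r_{J^\star}(f)-1/m$.*

The difficulty is that $n$ non-adaptive samples cannot in general reproduce $n$ adaptive ones. The audit guesses the Gram matrix that a run would produce on the shared features $J\cap J'$ and samples almost that design. It closes the remaining gap by extrapolating in the noise variance. The other features are treated to first order, and an estimate of $\Delta^2$ compensates for the remainder. Appendix C gives the construction.

**Comparison with Prior Work.** Kassraie et al. (2022) and Schur et al. (2023) use group-Lasso estimates and prove statements about the recovered support. Our weights need not concentrate on $J^\star$. The update is the Prod rule of Cesa-Bianchi et al. (2007). Self-play on antisymmetric games is familiar from dueling bandits (Dudík et al., 2015), and selection by pairwise tests from Birgé (2006). The audit combines sufficiency (Blackwell, 1953) with the simulation-extrapolation idea of Cook and Stefanski (1994).

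## 4 Lifelong Bandit Optimization

SpLiBO runs the meta-agent in one of two modes, depending on
$$q=\Big(\frac{\Lambda M^2}{mn^2}\Big)^{1/3}.$$

*Task mode* ($q\le n^{-1/2}$). Each task is one round. After drawing $J'$, the agent does the following.

- With probability $q$, it audits and uses the scores $Z(J)=(qn/M^2)D(J,J')$.
- Otherwise it screens with parameters $q$ and $b=n$, and uses the screening scores. It spends the rest of the task on a *guarded run* of $\pi_{J'}$, which is interrupted if the rewards fall too low.

*Block mode* ($q>n^{-1/2}$). Let $b=\min\{n,\lceil(mn/\Lambda)^{2/3}\rceil\}$. Each task is cut into blocks with lengths in $[b,2b)$, and each block is one round. After drawing $J'$, the agent screens with parameters $b^{-1/2}$ and $b$. It then runs phased elimination with the features $\phi_{J'}$.

Appendix A specifies both subroutines.

### 4.1 Regret Bounds

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $n\ge\ell^5$. For every base algorithm and every adversary, with probability at least $1-\delta$, SpLiBO satisfies*
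$$R(m,n)-R^\star(m,n)\le\ell^{21d^2}\big(m^2n\,\bar R^2\Lambda\big)^{1/3}.$$

The proof is in Appendix D. Up to powers of $\ell$, audits, screening and the guard each cost $qn$ per task. We apply Lemma 3.1 with $\eta=q^2n/M^2$. When $\Delta$ is large, the guard limits the loss and screening credits $J^\star$ with enough to cover it. When $\Delta$ is small, the audit credits $J^\star$ with its actual advantage. The total is of order $qmn+\Lambda/\eta$, and our choice of $q$ makes the two terms equal.

On $d$-dimensional features, GP-UCB in the form of OFUL has regret $O(d\sqrt n\log(n/\delta_0))$ with probability $1-\delta_0$, with a constant polynomial in the norm bounds (Abbasi-Yadkori et al., 2011). Hence it admits $\bar R=\ell^{O(1)}\sqrt n$.

**Corollary 4.2 (Lifelong GP-UCB).** *In the setting of Theorem 4.1, let the base algorithm be GP-UCB at confidence level $\delta_0$, or any algorithm with $\bar R=\tilde O(\sqrt n)$. With probability at least $1-\delta$,*
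$$R(m,n)=R^\star(m,n)+\tilde O\big((mn)^{2/3}\log^{1/3}(p/\delta)\big).$$

Up to logarithms, the excess per task is below $\sqrt n$ once $m\gg\sqrt n$, and it vanishes once $m\gg n^2$. The condition $n\ge\ell^5$ permits $m$ up to $\exp(\Omega(n^{1/5}))$.

The exponent $d^2$ arises only from matching the oracle with leading constant one. If the order of the regret suffices, all dependencies are polynomial.

**Theorem 4.3.** *Suppose that Assumption 2.1 holds and the noise is i.i.d. $1$-sub-Gaussian. Whatever the value of $q$, with probability at least $1-\delta$, block mode satisfies*
$$R(m,n)\le\ell^6\big(m\sqrt n+(mn)^{2/3}\Lambda^{1/3}\big).$$

### 4.2 Forced Exploration under Beta-Min

For $m<n^2$, the rate $m^{3/4}\sqrt n$ of LiBO is smaller than $(mn)^{2/3}$. That rate relies on beta-min, which for the first task states that $\|\beta_1^{(j)}\|\ge c_1$ for all $j\in J^\star$. In this case far less exploration is needed.

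**Proposition 4.4.** *Consider the setting of Theorem 4.1 with $\delta=1/(mn)$. Suppose that no member of $\mathcal J$ strictly contains $J^\star$, as when $|J^\star|$ is known. There is a warm start, not using $c_1$, after which $\mathbb E[R-R^\star]$ is always at most twice the bound of Theorem 4.1. If beta-min holds for the first task and $t_1=\lceil\Lambda\tau(1+5/c_1^2)\rceil\le n$, then*
$$\mathbb E[R(m,n)-R^\star(m,n)]\le3\ell^6t_1=\tilde O\big((1+c_1^{-2})\log p\big).$$

The warm start certifies the support and then stops exploring. Hao et al. (2020) use the same principle for one task with known $c_1$.

## 5 Lower Bound

**Theorem 5.1.** *There are absolute constants $c,p_0>0$ such that the following holds for $m\ge1$, $n\ge8$ and $\max\{p_0,(mn)^2\}\le p\le e^{mn}$. There is an instance with $p+1$ base kernels, $N=p$, $d=2$ and $\kappa=B=1$, together with a base algorithm having $\bar R=O(\sqrt n\log(mn))$. On this instance every agent satisfies*
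$$\mathbb E\,R(m,n)-R^\star(m,n)\ge c\,(mn)^{2/3}\log^{1/3}p$$
*for some $J^\star$ and some fixed task sequence. Every agent also has $\mathbb E\,R(m,n)\ge m\sqrt n/4$ on some task sequence.*

Appendix E contains the proof. A hidden feature has a small coefficient whose sign is redrawn in each task. The oracle exploits the sign within the task, while other agents can locate the feature only through costly actions.

For this range of $p$, Corollary 4.2 is therefore optimal over the base algorithms it covers, up to powers of $\log(mn)$. Since $R^\star\ge0$, Theorems 4.3 and 5.1 also determine the minimax lifelong regret:
$$\tilde\Theta\big(m\sqrt n+(mn)^{2/3}\log^{1/3}p\big).$$

## 6 Related Work

The model and the black-box formulation are due to Schur et al. (2023). For a single sparse task, Hao et al. (2020) establish the rate $n^{2/3}$, and our lower bound adapts their device of informative but costly actions. Kassraie et al. (2023) give anytime single-task model selection with logarithmic dependence on the number of models. Restarting either method in every task gives a bound whose overhead is linear in $m$.

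Exploring in randomly chosen tasks while learning over candidate structures appears in Azizi et al. (2022) and Duong et al. (2024). Duong et al. (2026) improve the latter result for a shared subspace without task diversity. Their subspace is more general than our support, and their algorithm is efficient. Their bound requires ellipsoidal action sets, is polynomial in the ambient dimension, and matches the oracle only in order.

| Method | Needs beta-min | Any base algorithm | Overhead, without logarithms |
|---|---|---|---|
| Hao et al. (2020), restarted | no | no | $mn^{2/3}$ |
| Kassraie et al. (2023), restarted | no | no | $mn^{3/4}$ |
| Duong et al. (2026) | no | no | $p(mn)^{2/3}+mp^2+n$ |
| LiBO | yes | yes | $m^{3/4}\sqrt n$ |
| Corollary 4.2 | no | if $\bar R=\tilde O(\sqrt n)$ | $(mn)^{2/3}$ |
| Proposition 4.4 | yes | yes | $1+c_1^{-2}$ |

## 7 Conclusion

Identifying the kernel is not necessary for matching an oracle that knows it. In high dimension, the worst-case price of not knowing a kernel of fixed dimension is $\tilde\Theta((mn)^{2/3}\log^{1/3}p)$.

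The result is statistical. SpLiBO needs a bound on the sparsity and enumerates $\mathcal J$, and we make no efficiency claim for the audit. Theorem 4.1 uses Gaussian noise, whereas LiBO allows sub-Gaussian noise. We do not know whether the factor $\ell^{O(d^2)}$ can be made polynomial.

## A Subroutines and Conventions

**Phased elimination** (Lattimore et al., 2020). Start from $\mathcal A_1=\mathcal X$. Phase $h=1,2,\dots$ works in the span of $\phi_{J'}(\mathcal A_h)$.

1. Choose a distribution $\mu$ on at most $d^2$ points of $\mathcal A_h$ such that $\|\phi_{J'}(x)\|^2_{V(\mu)^{-1}}\le d$ on $\mathcal A_h$, where $V(\mu)=\mathbb E_\mu\phi_{J'}\phi_{J'}^\top$. It exists by the theorem of Kiefer and Wolfowitz (1960).
2. Play each support point $\lceil\ell^24^h\mu(x)\rceil$ times. Let $\hat f_h$ be the least-squares fit to these data, and let $\hat v_h=\max_{\mathcal A_h}\hat f_h$.
3. Keep $\mathcal A_{h+1}=\{x\in\mathcal A_h:\hat f_h(x)\ge\hat v_h-2\cdot2^{-h}\}$.

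**Guarded run.** If $qn<2$, simply run $\pi_{J'}$. Otherwise proceed as follows, stopping whenever the task ends.

1. Run $H=\lfloor\log_2(qn)\rfloor$ phases of elimination.
2. Start a fresh copy of $\pi_{J'}$. Interrupt it as soon as its own rewards satisfy $\sum_i(\hat v_H-y_i)>2/q+\ell^2\bar R$.
3. After an interruption, play a fixed point of $\mathcal A_{H+1}$.

**Conventions.** Unless stated otherwise, $n\ge\ell^5$. Put $\iota=(mn)^{-10}$. A union of at most $\ell^{10}$ events of probability $e^{-L}$ has probability at most $\iota$. We often use
$$\ell\ge16dL\ge200d,\qquad \|f\|_\infty\le\ell,\qquad \Delta\le\ell,\qquad \|\phi_S(x)\|^2\le2d\le\ell.$$
Let $g$ be $f$ with the blocks outside $J'$ removed. It is an admissible reward for $\pi_{J'}$, and $\|f-g\|_\infty\le\sqrt d\,\Delta$. We write $\mathrm{clip}_a$ for projection onto $[-a,a]$.

## B Self-Play and Screening (Proofs of Lemma 3.1 and Proposition 3.2)

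**Proof of Lemma 3.1.** By (1), $\sum_{J,J'}w_s(J)w_s(J')\mathbb E_s^{J'}Z_s(J)=0$. The total weight is therefore a nonnegative martingale started at $N$. With probability at least $1-\delta/2$,
$$\prod_{s\le\bar m}(1+Z_s(J^\star))\le2N/\delta.$$
For $|a|\le1$ and $|z|\le1/2$,
$$\frac{e^a}{1+z}\le(1+a+a^2)(1-z+2z^2)\le1+a+2a^2-\psi(z).$$
By (2), the product $\prod_se^{\eta(X_s-\gamma)}/(1+Z_s(J^\star))$ has mean at most $1$. It is thus at most $2/\delta$ with probability at least $1-\delta/2$. Multiply the two bounds and take logarithms. ∎

**Lemma B.1.** *Let $S=J^\star\cup J'$, $u\ge1$ and $t\ge u\tau$. Sample $t$ independent actions from $\nu$, with $1$-sub-Gaussian noise. With probability at least $1-6de^{-uL}$, the Gram matrix on $S$ is at least $(t\kappa^2/2)\mathrm{Id}$ and $\|\hat\beta-\beta\|^2\le u\tau/t$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012). It concerns independent positive semidefinite $r\times r$ matrices of norm at most $K$ whose expected sum is at least $\mu\,\mathrm{Id}$. Their sum fails to be at least $(\mu/2)\mathrm{Id}$ with probability at most $re^{-\mu/(8K)}$. Here $r,K\le2d$ and $\mu=t\kappa^2$, so the failure probability is at most $2de^{-uL}$.

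Given a good design, each coordinate of $\hat\beta-\beta$ is sub-Gaussian with variance proxy $2/(t\kappa^2)$. Its square exceeds $4uL/(t\kappa^2)$ with probability at most $2e^{-uL}$. Sum over the at most $2d$ coordinates. ∎

**Proof of Proposition 3.2.** The law of the data does not depend on $J'$, and the score changes sign when $J$ and $J'$ are swapped. This gives (1). Also $\mathbb ET=q\sqrt b\sum_{t\le b}t^{-1/2}\le2qb$.

By Lemma B.1, outside an event of probability $\iota$ we have $Z(J^\star)\in\{0,\frac1{16}\}$, with $Z(J^\star)=\frac1{16}$ whenever $T\ge\tau$ and $\Delta>2\sqrt{\tau/T}$. Suppose $\Delta>3\sqrt{\tau/b}$. Both conditions hold once $T\ge t:=\max\{\tau,\lceil5\tau/\Delta^2\rceil\}$. Since $t\le b$ and $t\le\ell^4/\Delta^2$, this has probability at least $q\sqrt b\,\Delta/\ell^2$. Finally, $\psi(\frac1{16})=\frac1{32}\ge1/\ell$, and $\psi\ge-\frac3{32}$ on the range of the score. ∎

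## C Audits (Proof of Proposition 3.3)

Put $\theta=\ell^{-3}$. We first show that a Gaussian observation can evaluate an adaptive run that uses slightly more information than the observation contains.

**Lemma C.1.** *Let $\chi:\mathcal X\to\mathbb R^r$ with $r\le2d$, and let $G\succ0$. Fix a policy and a bounded function $\Psi$ of its $n$-step history. Suppose $\Psi$ vanishes unless $\sum_i\chi(x_i)\chi(x_i)^\top\preceq Q:=(1+9\theta)G$. Let $\mathbb E_\beta\Psi$ be its mean under the reward $\chi^\top\beta$. Then there is a function $\hat\Psi$ with $\|\hat\Psi\|_\infty\le2\|\Psi\|_\infty$ such that, for every $\beta$ and $\hat\beta\sim\mathcal N(\beta,G^{-1})$,*
$$|\mathbb E\hat\Psi(\hat\beta)-\mathbb E_\beta\Psi|\le\iota\|\Psi\|_\infty.$$

*Proof.* Normalize $\|\Psi\|_\infty=1$.

*Simulation.* Stop the run just before its Gram matrix $V$ would violate $V\preceq Q$, and set $\Psi=0$ if this happens. This does not change $\mathbb E_\beta\Psi$. At the end, draw $y'\sim\mathcal N((Q-V)^{1/2}\beta,\mathrm{Id})$ and put
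$$U=\sum_i\chi(x_i)y_i+(Q-V)^{1/2}y'.$$
The likelihood ratio of the whole experiment against $\beta=0$ is $\exp(\beta^\top U-\beta^\top Q\beta/2)$. It has mean one for all $\beta$, so $U\sim\mathcal N(0,Q)$ when $\beta=0$. Hence $Q^{-1}U\sim\mathcal N(\beta,Q^{-1})$ in general.

Define $\bar\Psi(Q^{-1}U)=\mathbb E_0[\Psi\mid U]$, so that $|\bar\Psi|\le1$. The likelihood ratio depends only on $U$. Therefore $\mathbb E_\beta\Psi=F(1)$, where
$$F(t)=\int\bar\Psi(\beta+Q^{-1/2}z)\,(2\pi t)^{-r/2}e^{-\|z\|^2/(2t)}\,dz.$$
The covariance of $\hat\beta$ is $(1+9\theta)Q^{-1}$. For $t\ge1+9\theta$ and a standard Gaussian vector $\xi$, the statistic
$$\hat F(t)=\mathbb E_\xi\bar\Psi\big(\hat\beta+\sqrt{t-1-9\theta}\,Q^{-1/2}\xi\big)$$
is thus unbiased for $F(t)$ and bounded by $1$.

*Extrapolation.* The function $F$ is analytic on $\mathrm{Re}\,t>0$, with $|F(t)|\le(|t|/\mathrm{Re}\,t)^{r/2}$. This is at most $2^d$ on the disc $|t-1|\le1/2$. By Cauchy's estimates, the Taylor polynomial of degree $\ell$ at $1$ approximates $F$ within $2^{d-\ell}$ on $[1,5/4]$.

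Markov's inequality for polynomials gives $\|P'\|_\infty\le8\ell^2\|P\|_\infty$ on $[1,5/4]$ whenever $\deg P\le\ell$. Since $72\theta\ell^2\le1/2$, it follows that $|P(1)|\le2\max_{[1+9\theta,5/4]}|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[1+9\theta,5/4]$, of total variation at most $2$, with $\int P\,d\omega=P(1)$ for all such $P$. The statistic $\hat\Psi=\int\hat F\,d\omega$ has bias at most $2^{d+1-\ell}\le\iota$. ∎

**Proof of Proposition 3.3.**

*Step 1: the design.* For a subset $I$ of a member of $\mathcal J$, consider all matrices $\sum_{i\le n}\phi_I(x_i)\phi_I(x_i)^\top$. Their entries lie in $[-n,n]$. Partition them by an entrywise grid of width $n\ell^{-4}/d$. There are $N_I\le\ell^{5d^2}$ nonempty cells, each of diameter at most $n\ell^{-4}$ in operator norm. For $I=\emptyset$ there is one cell.

Fix a representative $V_c$ of each cell $c$. By Carathéodory's theorem, $V_c=n\,\mathbb E_\mu\phi_I\phi_I^\top$ for a distribution $\mu$ on at most $d^2+1$ points. The design of the cell plays each of these points $\lceil(1-4\theta)n\mu(x)\rceil$ times.

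Given $J'$, the audit draws a uniform subset $I\subseteq J'$ and then a uniform cell $c$. With $t_0=\lceil\theta n\rceil$, it collects two samples.

- The *main sample* consists of the design of $c$ and $t_0$ draws from $\nu$.
- The *pilot sample* consists of $t_0$ further draws from $\nu$.

Since $\theta n\ge\ell^2$, this takes at most $n$ steps. Any remaining steps are arbitrary and are ignored.

*Step 2: the statistic.* Set $D(J,J')=0$ unless $J\cap J'=I$. In that case let $S=J\cup J'$. Let $\mathcal E$ be the event that the $\nu$-draws of the main sample have Gram matrix at least $n\ell^{-4}\mathrm{Id}$ on $S$. Outside $\mathcal E$, again set $D(J,J')=0$.

On $\mathcal E$, let $G$ and $\hat\beta$ be the Gram matrix and least-squares estimate of the main sample on $S$. Then
$$n\ell^{-4}\mathrm{Id}\preceq G\preceq\ell n\,\mathrm{Id},\qquad G_{II}\succeq(1-4\theta)(V_c+n\ell^{-4}\mathrm{Id}).\tag{3}$$
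Let $\Pi$ be the $G$-orthogonal projection onto the vectors supported on $I$. Put $A_u=\Pi+u(\mathrm{Id}-\Pi)$ and $\lambda=\ell^{-6}$.

Consider an $n$-step history whose Gram matrix $V$ on $S$ has $V_{II}\in c$. By (3), $V_{II}\preceq G_{II}/(1-4\theta)$ and $V\preceq\ell^5G$. For $0\le u\le\lambda$ and every $v$,
$$\|A_uv\|_V\le\big((1-4\theta)^{-1/2}+\lambda\ell^{5/2}\big)\|v\|_G\le(1+4\theta)\|v\|_G.$$
Consequently,
$$A_u^\top VA_u\preceq(1+9\theta)G.\tag{4}$$

Let $\tilde\beta$ be the pilot least-squares estimate on $S$, and put
$$\tilde v=\max_x\phi_S(x)^\top\tilde\beta,\qquad M_0=\ell^3\bar R,\qquad \Psi=\mathrm{clip}_{M_0}\Big(n\tilde v-\sum_{i\le n}y_i\Big).$$
Here $\Psi$ is a function of a hypothetical run, with $\tilde v$ held fixed. For $K\in\{J,J'\}$, let $\varphi_{K,c}(u)$ be the mean of $\Psi\mathbf 1\{V_{II}\in c\}$ when $\pi_K$ runs on the reward $\phi_S^\top A_u\beta$.

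By (4), Lemma C.1 applies with $\chi=A_u^\top\phi_S$ for $u\in\{0,\lambda\}$. It gives functions $\hat\varphi_K(u)$ of $\hat\beta$, bounded by $2M_0$. They are defined whether or not the model $S$ is correct. Set
$$\hat e_K=\mathrm{clip}_{\ell^5}\Big(n\|\hat\beta_{K\setminus I}\|^2-n\operatorname{tr}[G^{-1}]_{K\setminus I,K\setminus I}\Big),$$
$$C_K=N_I\Big(\hat\varphi_K(0)+\frac{\hat\varphi_K(\lambda)-\hat\varphi_K(0)}\lambda-2\ell^6M_0\hat e_K\Big),$$
$$D(J,J')=2^{|J'|}(C_{J'}-C_J).$$
Then $|C_K|\le3\ell^{5d^2+14}\bar R$, so $|D|\le M$.

*Step 3: antisymmetry.* The factor $2^{|J'|}$ cancels the probability of drawing $I=J\cap J'$. Hence
$$\mathbb E^{J'}D(J,J')=\mathbb E\big[\mathbf 1_{\mathcal E}(C_{J'}-C_J)\mid I=J\cap J'\big].$$
Given $I$, the law of the data does not depend on $J'$. The event $\mathcal E$ and the statistic $C_K$ depend on the pair only through $I$, $S$ and $K$. This proves the first property.

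*Step 4: the unshared features.* Now let $J=J^\star$ and $\Delta\le3\sqrt{\tau/n}$. Condition on $I=J\cap J'$, the cell, the pilot and the actions of the main sample, and suppose $\mathcal E$ holds. Then $\hat\beta\sim\mathcal N(\beta,G^{-1})$.

Since $\Pi$ is a projection, $\|(\mathrm{Id}-\Pi)\beta\|_G\le\|\beta_{J\setminus I}\|_G\le\sqrt{\ell n}\,\Delta$. By (3), the function $h=\phi_S^\top(\mathrm{Id}-\Pi)\beta$ satisfies $\|h\|_\infty^2\le\ell^6\Delta^2$. Differentiating the Gaussian likelihood twice gives
$$\varphi_{K,c}''(u)=\mathbb E\Big[\Psi\mathbf 1\{V_{II}\in c\}\Big(\big(\textstyle\sum_ih(x_i)\varepsilon_i\big)^2-\sum_ih(x_i)^2\Big)\Big].$$
Thus $|\varphi''_{K,c}|\le2\ell^6M_0n\Delta^2$. The line through the values at $0$ and $\lambda$ therefore misses $\varphi_{K,c}(1)$ by at most $\ell^6M_0n\Delta^2$.

Before clipping, $\hat e_J$ has mean $n\Delta^2\le9\ell$ and $\hat e_{J'}$ has mean $0$. Each involves at most $d$ Gaussian coordinates of variance at most $\ell^4/n$. Each unclipped variable therefore has $L^2$ norm at most $\ell^5$, and exceeds $\ell^5$ in absolute value with probability at most $\iota$. By Cauchy–Schwarz, clipping changes its mean by at most $\ell^5\sqrt\iota$.

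The terms $\hat e_K$ thus cover the two linearization errors. Adding the bias from Lemma C.1, the conditional mean of $C_{J'}-C_J$ is at least
$$N_I\big(\varphi_{J',c}(1)-\varphi_{J,c}(1)\big)-2M\sqrt\iota.$$
The cell is uniform and independent of $\mathcal E$ and the pilot, and $A_1=\mathrm{Id}$. Averaging over $c$ gives the lower bound $F_{J'}-F_J-2M\sqrt\iota$, where $F_K$ is the mean of $\Psi$ when $\pi_K$ runs on $f$.

*Step 5: removing the clip.* By Lemma B.1, outside an event of probability $2\iota$, the event $\mathcal E$ holds and $n|\tilde v-\max f|\le\ell^{5/2}\sqrt n$. Fix such a pilot. If $Y$ is the regret of the run of $\pi_K$, then
$$n\tilde v-\sum_iy_i=n(\tilde v-\max f)+Y-\sum_i\varepsilon_i.$$
This variable has $L^2$ norm at most $3\ell n$. By Lemma D.2(i) below and a Gaussian tail bound, it exceeds $M_0$ in absolute value with probability at most $2\iota$. So $F_K$ is within $5\ell n\sqrt\iota$ of $n(\tilde v-\max f)+r_K(f)$.

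The pilot term cancels in $F_{J'}-F_J$. The exceptional event costs at most $2\iota(2M_0+2\ell n)$. The total error is at most $20(M+\ell n)\sqrt\iota\le1/m$, because $M\le mn$. ∎

## D Lifelong Analysis (Proofs of Theorems 4.1 and 4.3)

**Lemma D.1 (Elimination).** *Suppose the noise is $1$-sub-Gaussian. Outside an event of probability $\iota/2$, every completed phase $h$ satisfies*
$$|\hat v_h-\max f|\le2^{-h}+\ell\Delta,\qquad \max f-f(x)\le4\cdot2^{-h}+\ell\Delta\quad(x\in\mathcal A_{h+1}).$$
*The first $H$ phases last at most $3\ell^24^H$ steps. On the same event, any $t$ of these steps have regret at most $\ell^42^H+\ell\Delta t$.*

*Proof.* This is the argument of Lattimore et al. (2020) with our constants. Phase $h$ has between $\ell^24^h$ and $2\ell^24^h$ steps, so at most $L$ phases are completed. Its Gram matrix $V$ satisfies $\|\phi_{J'}(x)\|_{V^{-1}}^2\le d/(\ell^24^h)$ on $\mathcal A_h$.

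With probability at least $1-2de^{-L}$, we have $\|\sum_i\phi_{J'}(x_i)\varepsilon_i\|_{V^{-1}}^2\le2dL$. The noise then changes the fit by at most $2^{-h}$. The residual $f-g$ changes it by at most $\sqrt{2d}\,\|f-g\|_\infty$. Hence $|\hat f_h-f|\le2^{-h}+3d\Delta$ on $\mathcal A_h$.

If the best point of $\mathcal A_h$ is eliminated, the maximizer of $\hat f_h$ is worse by at most $6d\Delta$. By induction, $\max_{\mathcal A_h}f\ge\max f-6d(h-1)\Delta$. Both displayed bounds follow from $6dL\le\ell$. The regret is at most
$$16\ell^3+\sum_{h=2}^H2\ell^24^h\cdot8\cdot2^{-h}+\ell\Delta t\le\ell^42^H+\ell\Delta t.\qquad∎$$

**Lemma D.2 (Guard).** *Let $Y$ be the regret of an $n$-step run of $\pi_{J'}$ on $f$. Within a guarded run, define $Y$ by continuing the copy of $\pi_{J'}$ fictitiously to $n$ steps. In (ii) and (iii), assume $q\le n^{-1/2}$.*

*(i) If $\Delta\le3\sqrt{\tau/n}$, then $\mathbb P(Y>\ell\bar R)\le\iota$. This includes the case $J'=J^\star$.*

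*(ii) Outside an event of probability $\iota$, the guarded run has regret at most $\ell^5(\bar R+1/q+n\Delta)$.*

*(iii) If $\Delta\le3\sqrt{\tau/n}$, then outside an event of probability $2\iota$ it has regret at most $\min\{Y,\ell\bar R\}+2\ell^4qn$.*

*Proof.* (i) Under $g$, the likelihood ratio of $f$ against $g$ has second moment at most $e^{n\|f-g\|_\infty^2}\le e^{9d\tau}$. Consider the event that the regret measured with $g$ exceeds $\bar R$. By Cauchy–Schwarz, its probability under $f$ is at most $(\delta_0e^{9d\tau})^{1/2}\le\iota$. On the complement, $Y\le\bar R+2n\sqrt d\,\Delta\le\ell\bar R$.

(ii) If $qn<2$, the regret is at most $2\ell n\le4\ell/q$. Otherwise work on the event of Lemma D.1, intersected with the event that all partial noise sums of the base run are at most $\ell\sqrt n$ in absolute value. The complement has probability at most $\iota$. Since $n2^{-H}\le2/q$, the three stages are bounded as follows.

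- Elimination costs at most $\ell^4qn+\ell n\Delta$.
- The base run has not triggered the interruption before its last step. It therefore costs at most $4/q+\ell^2\bar R+\ell n\Delta+\ell\sqrt n+2\ell$.
- The final stage costs at most $8/q+\ell n\Delta$.

Add these bounds and use $qn\le\sqrt n\le\bar R$.

(iii) For $qn<2$ this follows from (i). Otherwise intersect the event in (ii) with $\{Y\le\ell\bar R\}$. The monitored sum is at most
$$2/q+3\ell^{3/2}\sqrt n+\ell\bar R+\ell\sqrt n\le2/q+\ell^2\bar R,$$
so there is no interruption. Elimination costs at most $\ell^4qn+3\ell^3\Delta q^2n^2\le2\ell^4qn$. ∎

**Proof of Theorem 4.3.** By the choice of $b$,
$$mn/\sqrt b\le m\sqrt n+(mn)^{2/3}\Lambda^{1/3}.$$
If $b<\ell^5$, any actions give $R\le2\ell mn\le\ell^4mn/\sqrt b$, which suffices. Assume $b\ge\ell^5$.

Let $X\in[0,4\ell b]$ be the regret of a block. Screening costs at most $4\ell\sqrt b$ in expectation. The last elimination phase to start has $2^H\le3\sqrt b$. By Lemma D.1,
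$$\mathbb E^{J'}X\le4\ell^4\sqrt b+2\ell b\Delta\,\mathbf 1\{\Delta>3\sqrt{\tau/b}\}.$$
Take $\eta=\ell^{-5}/b$. Then $\eta X+2\eta^2X^2\le2\eta X$ and $\iota\le\eta\sqrt b$. Proposition 3.2, whose proof used only sub-Gaussian noise, gives (1) and (2) with $\gamma=\ell^5\sqrt b$.

There are at most $mn/b$ blocks, so Lemma 3.1 yields $R\le\ell^5(mn/\sqrt b+\Lambda b)$. Finally, $\Lambda b\le2(mn)^{2/3}\Lambda^{1/3}$. ∎

**Proof of Theorem 4.1.** Since $qmn=\ell^{14d^2}(m^2n\bar R^2\Lambda)^{1/3}$, it suffices to bound the excess by $2\ell^6qmn$. If $q>n^{-1/2}$, this follows from Theorem 4.3, because $M^2\ge n$ and $R^\star\ge0$.

Assume $q\le n^{-1/2}$. Then $\Lambda M^2\le m\sqrt n$, so $M\le mn$ and Proposition 3.3 applies. Put $\eta=q^2n/M^2$. We have
$$\eta\le\ell^{-42}q^2\le\ell^{-42}/n,\qquad \eta M/q\le\ell^{-21},\qquad \eta qn=\Lambda/m\ge\iota,\qquad qn\ge1/m.\tag{5}$$
The audit score is $(\eta/q)D$, which is at most $\ell^{-21}$ in absolute value. Both scores satisfy (1), and so does their mixture.

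Let $\mathcal R\in[0,2\ell n]$ be the regret of the current task, and let $X=\mathcal R-r_{J^\star}(f)$. Audits and screening contribute at most $6\ell qn$ to $\mathbb E\mathcal R$. We verify (2) with $\gamma=\ell^5qn$, dropping the superscript $J'$.

*Case $\Delta>3\sqrt{\tau/n}$.* Both $\mathcal R$ and $r_{J^\star}(f)$ lie in $[0,1/(2\eta)]$, and $X^2\le\mathcal R^2+r_{J^\star}(f)^2$. Hence $\eta X+2\eta^2X^2\le2\eta\mathcal R$. By Lemma D.2(ii), (5) and $\sqrt n\Delta\ge1$,
$$2\eta\,\mathbb E\mathcal R\le4\ell^5\eta(\bar R+1/q+n\Delta)\le12\ell^{-16}q\sqrt n\,\Delta.$$
By Proposition 3.2 and the bound on the audit score,
$$\mathbb E\psi(Z(J^\star))\ge(1-q)\ell^{-3}q\sqrt n\,\Delta-\iota-2q\ell^{-21}\ge\ell^{-4}q\sqrt n\,\Delta-\eta qn.$$
Together these imply (2).

*Case $\Delta\le3\sqrt{\tau/n}$.* Take $Y$ from Lemma D.2, with $Y=0$ in an audited task. Let $W=(\mathcal R-\min\{Y,\ell\bar R\})_+\le2\ell n$. Lemma D.2(iii) gives $\mathbb EW\le3\ell^4qn$. Since $\mathbb EY\le r_{J'}(f)$,
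$$\mathbb EX\le r_{J'}(f)-r_{J^\star}(f)+3\ell^4qn.$$
By Lemma D.2(i), $r_{J^\star}(f)\le2\ell\bar R$. Thus $\mathbb EX^2\le6\ell^2\bar R^2+4\ell n\,\mathbb EW$, and (5) gives $2\eta\,\mathbb EX^2\le2qn$.

By Propositions 3.2 and 3.3,
$$\begin{aligned}\mathbb E\psi(Z(J^\star))&\ge\eta\big(r_{J'}(f)-r_{J^\star}(f)-1/m\big)-8\eta^2M^2/q-\iota\\&\ge\eta\big(r_{J'}(f)-r_{J^\star}(f)\big)-10\eta qn.\end{aligned}$$
These bounds again imply (2).

Lemma 3.1 now yields $R-R^\star\le m\gamma+\Lambda/\eta=(\ell^5+1)qmn$. ∎

**Proof of Proposition 4.4.** Let $E=(mn)^{2/3}\Lambda^{1/3}$. In the first task, sample from $\nu$ for at most $t_{\max}=\min\{n,\lfloor E\rfloor\}$ steps. At each time $t\ge\Lambda\tau$, accept $J$ if
$$\|\hat\beta_{J\setminus J'}\|>\sqrt{\Lambda\tau/t}\quad\text{for every }J'\ne J,$$
where $\hat\beta$ is fitted on $J\cup J'$. After an acceptance, use fresh runs of $\pi_J$ for the rest of this task and for all later tasks.

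Apply Lemma B.1 with $u=\Lambda$ to all times and all pairs that include $J^\star$. The total failure probability is at most $6dnNe^{-\Lambda L}\le\delta$. On the good event, every $J\ne J^\star$ fails its comparison with $J^\star$. After accepting $J^\star$, the agent has no further expected excess regret. Under beta-min, $J^\star$ passes all comparisons at time $t_1$, since $J^\star\setminus J'\ne\emptyset$ and $c_1>2\sqrt{\Lambda\tau/t_1}$.

If nothing is accepted, run SpLiBO with unchanged parameters on the remaining steps. The proofs above apply unchanged to fewer rounds. If $E\ge n$, the remainder consists of whole tasks. If $E<n$, then $m<\sqrt n$ and SpLiBO is in block mode. The rest of the first task is then cut into blocks, or played arbitrarily if it is shorter than $b\le2E$. The additional cost is at most $6\ell E$, plus $4\ell$ for the failure events. This proves the first claim.

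Under beta-min with $t_1\le t_{\max}$, the expected excess is at most $2\ell t_1+2\ell$. If $t_{\max}<t_1\le n$, then $E<t_1\le n$ and $m\sqrt n\le E$. Theorem 4.3 then bounds the expected excess by $2\ell^6E+6\ell E+4\ell\le3\ell^6t_1$. ∎

## E Lower Bound (Proof of Theorem 5.1)

**The instance.** The domain consists of *local* actions $(i,a)\in[p]\times\{\pm1\}$ and *cube* actions $z\in\{\pm1\}^p$. For $j\in[p]$, set
$$\phi_0(i,a)=1,\qquad\phi_j(i,a)=a\mathbf 1\{i=j\},\qquad\phi_0(z)=-1,\qquad\phi_j(z)=z_j.$$
Let $\mathcal J=\{\{0,j\}:j\in[p]\}$. The features are orthonormal under the uniform distribution on the cube, so $\kappa=1$.

Draw $j$ uniformly and draw independent uniform signs $\xi_s$. Let $f_s=\frac12\phi_0+\xi_s\epsilon\phi_j$, where $\epsilon\le1/10$ solves
$$\rho:=\epsilon\min\{1,\epsilon\sqrt n\}=\frac1{100}\Big(\frac{\log p}{mn}\Big)^{1/3}.$$
Call $\Gamma=\mathbb E\sum_{s,i}(f_s(x_{s,i})-\frac12)$ the *gain*. The expected regret is $mn\epsilon-\Gamma$. We show that the oracle gains at least $mn\rho/100$, while every agent gains at most $mn\rho/200$. Averaging then gives a fixed $(j,\xi)$ with excess at least $mn\rho/200$.

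**The base algorithm.** Let $L_0=\log(4/\delta_0)=\Theta(\log(mn))$. Given $\{0,j\}$, a *pair* is one play of each of $(j,1)$ and $(j,-1)$.

1. If $n\ge8\lceil16L_0\rceil$, play $\lceil16L_0\rceil$ pairs. If their mean reward is below $1/4$, switch for the rest of the task to OFUL at confidence level $e^{-L_0}$.
2. Play further pairs, and let $W_t$ be the sum of the reward differences in the first $t$ of them. Stop when $|W_t|\ge2\sqrt{nL_0}$ or $t=\lfloor n/8\rfloor$. Then commit to $(j,\operatorname{sign}W_t)$.

Consider any reward $\beta_0\phi_0+\beta_j\phi_j$ with $\|\beta\|\le1$. If stage 1 is skipped, then $n=O(L_0)$ and the regret is $O(\sqrt{nL_0})$. Otherwise stage 1 costs $O(\sqrt{nL_0})$. When $\beta_0<0$, it switches to OFUL except with probability $e^{-L_0}$. When $\beta_0\ge0$, one of $(j,\pm1)$ is optimal.

Except with probability $2e^{-2L_0}$, we have $|W_t-2\beta_jt|\le\sqrt{nL_0}$ for all $t\le n/8$. The pairs of stage 2 then cost at most $3\sqrt{nL_0}+2$. A wrong commitment forces $2|\beta_j|\lfloor n/8\rfloor\le\sqrt{nL_0}$, so it costs $O(\sqrt{nL_0})$. Together with the OFUL bound, this gives $\bar R=O(\sqrt n\log(mn))$.

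**The oracle's gain.** Pairs have zero gain. At commitment at least $n/2$ steps remain, and the posterior mean of $\xi_s$ is $\tanh(\epsilon W)$, where $W$ is the stopped sum.

Continue the pairs fictitiously to time $\lfloor n/8\rfloor$. Then $|W|\ge\min\{2\sqrt{nL_0},|W_{\lfloor n/8\rfloor}|\}$. Given $\xi_s$, the variable $W_{\lfloor n/8\rfloor}$ is Gaussian with variance at least $n/8$. So $|W|\ge\sqrt n/10$ with probability at least $1/2$. Since $\tanh x\ge\min\{x,1\}/2$ for $x\ge0$, stage 2 gains at least
$$\tfrac12n\epsilon\,\mathbb E\tanh(\epsilon|W|)\ge n\rho/80.$$
A switch to OFUL has probability at most $e^{-L_0}\le(mn)^{-100}$ and loses at most $2n$. The gain per task is therefore at least $n\rho/100$.

**The gain of an arbitrary agent.** Let $\mu_{s,i}$ be the posterior mean of $\xi_s$ given $j$ and the history before step $(s,i)$. By Pinsker's inequality, $\mathbb E\mu_{s,i}^2$ is at most twice the mutual information between $\xi_s$ and this history, given $j$. That information is at most the average KL divergence to the experiment in which task $s$ has reward $\frac12\phi_0$. Hence
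$$\mathbb E\mu_{s,i}^2\le\epsilon^2\,\mathbb E\sum_{i'<i}\phi_j(x_{s,i'})^2.\tag{6}$$
In particular, $\epsilon^2\,\mathbb E\mu_{s,i}^2\le\rho^2$.

Let $\mathcal T$ be the event that the agent ever plays $(j,\pm1)$, and let $K$ be the number of cube actions it plays. A cube action gains at most $-1/2$. The action $(j,a)$ has conditional gain $a\epsilon\mu_{s,i}$, and the other local actions gain nothing. By Cauchy–Schwarz,
$$\Gamma\le mn\rho\sqrt{\mathbb P(\mathcal T)}-\tfrac12\mathbb EK.\tag{7}$$
If $\mathbb EK\ge2mn\rho$, then $\Gamma\le0$. Assume the opposite.

Halt the experiment when $(j,\pm1)$ is first selected, before its reward is seen. Let $\mathbb P$ be the joint law of $j$ and the halted history. Let $\mathbb Q$ be the corresponding law when all rewards have mean $\frac12\phi_0$. Under $\mathbb Q$ the unhalted actions are independent of $j$, so $\mathbb Q(\mathcal T)\le mn/p\le p^{-1/2}$.

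Only cube actions contribute to $\mathrm{KL}(\mathbb P\|\mathbb Q)$. At such an action, the centered observation is a mixture of $\mathcal N(\pm\epsilon,1)$ with weights $(1\pm z_j\mu_{s,i})/2$. Its KL divergence from $\mathcal N(0,1)$ is at most the $\chi^2$ divergence
$$\cosh(\epsilon^2)-1+\mu_{s,i}^2\sinh(\epsilon^2)\le\epsilon^4+2\epsilon^2\mu_{s,i}^2.$$

Let $K_s$ count the cube actions in task $s$ of the halted experiment. In that experiment, (6) gives $\mathbb E\mu_{s,i}^2\le\epsilon^2\mathbb EK_s$. Using also $\mu_{s,i}^2\le1$, the chain rule yields
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_s\big(\epsilon^4+2\epsilon^2\min\{1,n\epsilon^2\}\big)\mathbb EK_s\le3\rho^2\,\mathbb EK\le6\cdot10^{-6}\log p.$$
By data processing, $\mathbb P(\mathcal T)\log(1/\mathbb Q(\mathcal T))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. For $p\ge p_0$ this gives
$$\mathbb P(\mathcal T)\le1.2\cdot10^{-5}+\frac{2\log2}{\log p}\le200^{-2}.$$
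By (7), $\Gamma\le mn\rho/200$, which proves the first claim with $c=1/20000$.

For the second claim, take $\epsilon=1/(2\sqrt n)$ instead, so that $\rho=\epsilon/2$. Inequality (7) still holds. The expected regret is then at least $mn(\epsilon-\rho)=m\sqrt n/4$. ∎
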